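# Criterion Space Methods for Mixed Integer Programming: a Sharp Bound for Two Objectives and a Linear Bound for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boxed Line Method finds the nondominated frontier of a biobjective mixed integer linear program by solving at most $8n+O(1)$ single-objective integer programs, where $n$ is the number of nondominated line segments. For rational data, we reduce this to $2n+1$. More generally, suppose that $k$ integer vectors contribute to the frontier, $m$ of the segments have positive length, and a subproblem may restrict the objective vector to a union of $q$ convex sets. Then $k+\lceil (m+1)/q\rceil$ integer programs suffice. Both bounds are exactly optimal in the worst case among deterministic algorithms that search only through such subproblems, with $q=1$ for the first. For three objectives, we show that $4k+45c$ integer programs suffice, where $c$ is the number of points, edges and convex polygons in a subdivision of the frontier. All bounds assume a bounded feasible set and exact arithmetic, and none counts linear programs.

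**Keywords:** multiobjective, mixed integer programming, criterion space search, oracle complexity

## 1 Introduction

Many planning problems combine discrete and continuous decisions with two or three conflicting objectives. Solving such a problem exactly means finding its *nondominated frontier (NDF)*, the set of attainable objective vectors that cannot be improved in one objective without loss in another. *Criterion space methods* do this by calling a single-objective solver repeatedly. The calls that involve integer variables, which we call *integer programs (IPs)*, are the hard ones, so their number is the natural measure of cost.

For pure integer problems with $N$ nondominated points, $N+1$ subproblems suffice for two objectives (Laumanns et al. 2006). Dächert and Klamroth (2015) proved that a linear number also suffices for three.

With continuous variables, the NDF can contain line segments and, for three objectives, polygons. The first complexity bound of this kind for biobjective mixed integer programs (BOMIPs) is due to Perini et al. (2020). For an NDF with $n$ nondominated line segments, their recursive *Boxed Line Method* solves at most $3n+2$ lexicographic IPs and $2n-1$ scalarized IPs after initialization. This is $8n+3$ single-objective IPs, or $5n+1$ if a lexicographic IP is counted once. Their analysis assumes that no segment contributed by one integer vector is contained in a segment contributed by another.

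Other methods for BOMIPs include those of Soylu and Yıldız (2016) and Fattahi and Türkay (2018), which trace the NDF from one end to the other, and the hybrid method of Pecin et al. (2024). We know of no improvement on the bound of Perini et al., and of no proof that any particular constant is optimal.

For three or more objectives, algorithms are given by Rasmi and Türkay (2019) and Pettersson and Ozlen (2019). Ceyhan et al. (2023) treat three objectives when one is discrete-valued. Fallah et al. (2024) handle any number of objectives by refining an upper envelope with one integer vector per iteration, but each iteration solves a mixed integer *nonlinear* program. We know of no earlier linear bound on the number of IPs for general triobjective mixed integer programs.

Our contributions, all for bounded feasible sets and exact arithmetic, are as follows. Here $k$ is the number of integer vectors that contribute to the NDF, and $m$ is the number of nondominated line segments of positive length.

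1. For BOMIPs with rational data, we give a method that solves at most $k+m+1\le 2n+1$ single-objective IPs. Each IP adds at most three constraints and no variables. No assumption on containment of segments is needed.
2. With $\lceil\log_2 q\rceil$ additional binary variables and $O(q)$ additional constraints per IP, the count drops to $k+\lceil (m+1)/q\rceil$ (Theorem 1). Letting $q$ grow makes the dependence on $m$ logarithmic (Corollary 1).
3. For three objectives, we give a method that solves at most $4k+45c$ IPs, where $c$ is the number of cells in a subdivision of the NDF (Theorem 2). Each IP adds at most three continuous variables and seven constraints. The method needs neither a tolerance nor general position.
4. We prove that the bounds $2n+1$ and $k+\lceil (m+1)/q\rceil$ cannot be lowered even by one (Theorem 3). This holds for deterministic algorithms in a query model that includes every IP used by the Boxed Line Method.

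Section 2 fixes notation. Sections 3 and 4 present and analyze the two methods. Section 5 discusses what the bounds leave out, and Section 6 constructs the instances for the lower bounds.

## 2 Definitions

For $p\in\{2,3\}$ we consider

$$\min_{x\in\mathbb X}\ \{z(x):=(z_1(x),\dots,z_p(x))\},\tag{1}$$

where $z$ is linear. The feasible set $\mathbb X$ is nonempty and consists of the points $x=(x_I,x_C)$ of a bounded polyhedron for which $x_I$ is integer. Let $\mathcal Y=z(\mathbb X)$. A point $z\in\mathcal Y$ is a *nondominated point (NDP)* if no other $z'\in\mathcal Y$ satisfies $z'\le z$. The NDF, $\mathcal N$, is the set of all NDPs. We write $\mathbf 1$ for the all-ones vector.

Let $S$ index the finitely many feasible integer vectors. Fixing $x_I$ to the vector with index $s$ leaves a polytope, whose image $Y^s$ under $z$ we call a *slice*. A slice is *efficient* if it meets $\mathcal N$, and $k$ is the number of efficient slices. Once an IP has returned an integer vector, its slice can be computed by linear programming. As in Perini et al. (2020), this work is not counted.

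For $p=2$, a *nondominated line segment (NLS)* of slice $s$ is a maximal line segment, possibly a single point, in $Y^s\cap\mathcal N$. Following Perini et al., $n$ is the number of NLSs summed over all slices. (Their complexity analysis omits the two extreme NDPs, which changes $n$ by at most two.) Let $m$ be the number of these NLSs that have positive length. Then $k\le n$ and $m\le n$.

For $p=3$, a *subdivision* of $\mathcal N$ is a partition into finitely many relatively open convex polytopes, called *cells*, such that a cell that meets the closure of another lies in that closure. The cells are points, open segments and open polygons. A subdivision exists because $\mathcal N$ is a bounded Boolean combination of polyhedra, and so is a union of cells of a hyperplane arrangement. Let $c$ be the least number of cells in a subdivision. For pure integer problems, $c=|\mathcal N|$.

A *precision bound* is an integer $\Delta\ge2$ such that every coordinate of every vertex of every slice is a fraction whose numerator and denominator have absolute value at most $\Delta$. For rational data, a precision bound of polynomial encoding length can be computed from the input (Schrijver 1986, Chapter 10).

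## 3 Biobjective Method

In this section $p=2$, a precision bound $\Delta$ is given, and $q\ge1$ is an integer. The method follows the NDF from left to right, as do Soylu and Yıldız (2016) and Fattahi and Türkay (2018). Its subproblem is chosen so that every IP but the last either finds a new efficient slice or confirms $q$ NLSs.

### 3.1 Initialization

Define
$$f_s(t)=\min\{z_2: z\in Y^s,\ z_1\le t\},\qquad f=\min_{s\in S}f_s,$$
with $\min\emptyset=+\infty$. Each $f_s$ is finite on a closed half-line, on which it is continuous, nonincreasing, piecewise linear and eventually constant. It suffices to find $f$, since

$$\mathcal N=\{(t,f(t)): f(t)<f(t')\text{ for all }t'<t\}.\tag{2}$$

The method keeps a set $K$ of known slices, their envelope $g=\min_{s\in K}f_s\ge f$, and a position $a$. These satisfy the invariant

$$f=g\ \text{ on }(-\infty,a],\qquad f_s(a)<\infty\ \text{ for all }s\in K.\tag{3}$$

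To begin, solve $\operatorname{lexmin}\{(z_1(x),z_2(x)):x\in\mathbb X\}$. Let $K$ consist of the slice returned, and let $a$ be the optimal value of $z_1$. Then (3) holds.

### 3.2 Main Loop

By (3), $g$ is finite and continuous on $[a,\infty)$. Consider the maximal subintervals of $[a,\infty)$ on which $g$ is affine with negative slope. Let $b_1<\dots<b_r$ be their right endpoints and $\lambda_1,\dots,\lambda_r$ the corresponding affine functions. Put $b_0=a$ and $b_{r+1}=\infty$. Then $g=\min\{g(b_{j-1}),\lambda_j\}$ on $[b_{j-1},b_j]$ for $j\le r$, and $g$ is constant on $[b_r,\infty)$.

With the tolerance $\epsilon>0$ chosen in Section 3.3, define
$$
\begin{aligned}
R_j&=\{z: z_1\le b_j,\ \ z_2\le g(b_{j-1})-\epsilon,\ \ z_2\le\lambda_j(z_1)-\epsilon\},\qquad j=1,\dots,r,\\
R_{r+1}&=\{z: z_2\le g(b_r)-\epsilon\}.
\end{aligned}
$$
Every point of $R_j$ satisfies $z_2\le g(z_1)-\epsilon$, because $g$ is nonincreasing. Conversely, $R_j$ contains every point that satisfies this inequality and has $b_{j-1}\le z_1\le b_j$.

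Each iteration sets $\bar q=\min\{q,r+1\}$ and solves

$$\operatorname{lexmin}\{(z_1(x),z_2(x)): z(x)\in R_1\cup\dots\cup R_{\bar q},\ x\in\mathbb X\}.\tag{4}$$

There are three outcomes.

1. If (4) is feasible, add the returned slice to $K$ and set $a$ to the optimal value of $z_1$.
2. If (4) is infeasible and $q\le r$, set $a=b_q$. We say that $b_1,\dots,b_q$ are *confirmed*.
3. If (4) is infeasible and $q>r$, stop and return $g$.

### 3.3 Choice of Parameters

Let $\Lambda$ be the finite set of affine functions that agree with some $f_s$ on an interval. Let $\Gamma$ consist of the first coordinates of the vertices of all slices, together with all points at which two distinct members of $\Lambda$ agree. These sets are used only in the analysis. We require

$$\lambda(t)\ne\lambda'(t)\ \Longrightarrow\ |\lambda(t)-\lambda'(t)|>\epsilon\qquad\text{for all }\lambda,\lambda'\in\Lambda,\ t\in\Gamma.\tag{5}$$

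Each difference in (5) is obtained from vertex coordinates by a bounded number of arithmetic operations. Hence $\epsilon=\Delta^{-\kappa}$ satisfies (5) for a suitable absolute integer constant $\kappa$.

We solve each lexicographic problem as one IP, using the standard augmented objective $z_1+\rho z_2$. The proof of Lemma 1 shows that $a$ always lies in $\Gamma$ or is the unique solution of $\lambda(t)-\lambda'(t)=\epsilon$ for some $\lambda,\lambda'\in\Lambda$. So, in every iteration, the vertices of all the polygons $Y^s$ and $Y^s\cap R_j$ have coordinates with denominators at most $\Delta^{\kappa'}$, for another absolute constant $\kappa'$. Two distinct first coordinates of such vertices differ by at least $\Delta^{-2\kappa'}$, while second coordinates differ by at most $2\Delta$. With $\rho=\Delta^{-2\kappa'}/(4\Delta)$, the minimizers of $z_1+\rho z_2$ are therefore exactly the lexicographic minimizers.

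For $q=1$, problem (4) adds at most three linear constraints to $\mathbb X$. For $q>1$ we model the union with binary variables, as Sylva and Crema (2004) do for pure integer problems, and we use a logarithmic encoding (see Vielma and Nemhauser 2011). Introduce a vector $u$ of $\lceil\log_2\bar q\rceil$ binary variables. Assign a region to each possible value $\bar u$, using every region at least once, and relax the constraints of that region by $M\|u-\bar u\|_1$. This term is linear in binary $u$, and a large enough $M$ can be computed from $\Delta$. The formulation has fewer than $6q$ additional constraints, and at most $3q$ if $q$ is a power of two.

### 3.4 Complexity of Biobjective Method

**Example 1.** If there are no continuous variables, then $r=0$ in every iteration and (4) is the usual $\epsilon$-constraint subproblem. The method solves $|\mathcal N|+1$ IPs, as in Laumanns et al. (2006).

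In general, several slices may fall below $g$ at the same place. The first lemma shows that the slice found at depth $\epsilon$ is always one that the NDF follows.

**Lemma 1.** *Suppose that (3) holds and $f\ne g$. Then $t^*=\min\{t\ge a: f(t)\le g(t)-\epsilon\}$ exists, and the following hold.*

1. *The point $z^*=(t^*,f(t^*))$ is an NDP.*
2. *If $b\in\Gamma$ and $b<t^*$, then $f=g$ on $(-\infty,b]$.*
3. *If $z^*\in Y^s$, then $f=\min\{g,f_s\}$ on $(-\infty,t^*]$.*

*Proof.* To the left of $\min\Gamma$, every $f_s$ is infinite. The points of $\Gamma$ divide the rest of the line into intervals $[\gamma,\gamma')$, the last of which has $\gamma'=\infty$. On each interval, every $f_s$ is affine or identically $+\infty$. The same holds for $f$ and $g$, since distinct members of $\Lambda$ do not meet in $(\gamma,\gamma')$.

Take the first interval on which $f\ne g$. It contains points to the right of $a$, so both functions are finite on it. There are two cases.

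*Case (i): $f(\gamma)<g(\gamma)$.* Then $\gamma>a$, and (5) gives $t^*=\gamma$. Parts 2 and 3 follow, since $f=g$ to the left of $\gamma$, and $z^*\in Y^s$ implies $f_s(\gamma)=f(\gamma)$.

*Case (ii): $f(\gamma)=g(\gamma)$.* Then $g-f$ is affine and positive on $(\gamma,\gamma')$, so $\gamma\ge a$. Also $\gamma'<\infty$, because every $f_s$ is constant on the last interval. By (5), the limit of $g-f$ at $\gamma'$ from the left exceeds $\epsilon$. Hence $t^*\in(\gamma,\gamma')$ and $g(t^*)-f(t^*)=\epsilon$. Part 2 follows because $b\le\gamma$. For part 3, the functions $f_s\ge f$ are affine on $[\gamma,\gamma')$ and agree at the interior point $t^*$. They therefore agree on the whole interval.

For part 1, let $t<t^*$. Either $f(t)=\infty$, or $f(t)>g(t)-\epsilon\ge g(t^*)-\epsilon\ge f(t^*)$. So $z^*$ is an NDP by (2). ■

**Lemma 2.** *Every iteration preserves (3). In outcome 1, the returned slice is efficient and new. In outcome 3, $g=f$.*

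*Proof.* Suppose that $z\in\mathcal Y\cap R_j$ with $j\le\bar q$. Then $f(z_1)\le z_2\le g(z_1)-\epsilon$. Hence $f\ne g$, $z_1>a$ and $t^*\le z_1\le b_{\bar q}$. Conversely, if $f\neq g$ and $t^*\le b_{\bar q}$, then $z^*$ lies in one of the regions of (4).

Thus (4) is feasible exactly when $f\ne g$ and $t^*\le b_{\bar q}$, and its optimal point is then $z^*$. The returned slice is efficient by Lemma 1(1). It is new because $f_s(t^*)<g(t^*)$. Lemma 1(3) gives (3) for the new position $a=t^*$.

If (4) is infeasible, then $f=g$ or $t^*>b_{\bar q}$. In outcome 2, $b_q$ is a breakpoint of $g$ and so lies in $\Gamma$, and Lemma 1(2) gives (3). In outcome 3, $b_{\bar q}=\infty$, so $f=g$. ■

**Theorem 1.** *For every bounded BOMIP with rational data and every $q\ge1$, the method finds the exact NDF by solving at most*
$$k+\left\lceil\frac{m+1}{q}\right\rceil$$
*single-objective IPs. For $q=1$ this is $k+m+1\le2n+1$.*

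*Proof.* By Lemma 2, initialization and outcome 1 together account for at most $k$ IPs.

We claim that each confirmed number $b_j$ is the first coordinate of the right endpoint of an NLS of positive length. When $b_j$ is confirmed, some $s\in K$ satisfies $f_s=g=f=\lambda_j$ on an interval $[b_j-\delta,b_j]$ with $\delta>0$. Since $\lambda_j$ has negative slope, its graph over $(b_j-\delta,b_j]$ lies in $Y^s\cap\mathcal N$, and hence in an NLS of slice $s$. If this NLS continued beyond $b_j$, then $f=f_s=\lambda_j$ immediately to the right of $b_j$. Since $f\le g\le f_s$, we would have $g=\lambda_j$ there too, contrary to the definition of $b_j$. This proves the claim.

The confirmed numbers are distinct, since each exceeds the current value of $a$, which then moves to or past it and never decreases. So there are at most $m$ of them, and outcome 2 occurs at most $\lfloor m/q\rfloor$ times. The method therefore reaches outcome 3, where $g=f$. In total it solves at most $k+\lfloor m/q\rfloor+1=k+\lceil(m+1)/q\rceil$ IPs. ■

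The value of $q$ may change between iterations, and this requires no knowledge of $m$.

**Corollary 1.** *Start with $q=1$ and double $q$ after each occurrence of outcome 2. Then the method solves at most $k+\lfloor\log_2(m+1)\rfloor+1$ IPs. Each has at most $\log_2(m+1)$ additional binary variables and $3(m+1)$ additional constraints.*

*Proof.* After $i$ occurrences of outcome 2, we have $q=2^i$, and $2^i-1$ numbers have been confirmed. Hence $2^i\le m+1$. ■

## 4 Triobjective Method

In this section $p=3$, and no precision bound is needed. Like Fallah et al. (2024), we refine an envelope of known slices until it is exact. Two difficulties stand in the way of a linear bound. First, the boundary of the dominated region has weakly nondominated parts, which $c$ does not count. Second, the envelope may have many edges and vertices that disappear later. Lemmas 3 and 5 deal with these in turn.

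### 4.1 Initialization

Let $U=\mathcal Y+\mathbb R^3_+=\mathcal N+\mathbb R^3_+$. We view $U$ along the direction $\mathbf 1$, as in the scalarization of Pascoletti and Serafini (1984). For $y\in\mathbb R^2$ and $t\in\mathbb R$, put $w(y,t)=(y_1+t,\,y_2+t,\,t)$, and define
$$\phi_s(y)=\min_{z\in Y^s}\max\{z_1-y_1,\ z_2-y_2,\ z_3\},\qquad\phi=\min_{s\in S}\phi_s.$$
These functions are finite, continuous and piecewise linear, and any two of them differ by a bounded function. We have $U=\{w(y,t):t\ge\phi(y)\}$, so we identify the boundary $\partial U$ with the graph of $\phi$. Since $\mathcal N$ is the set of minimal points of $U$, it suffices to find $\phi$.

The method keeps functions $h\le\phi\le g$, where $g=\min_{s\in K}\phi_s$ for a set $K$ of known slices. Initially $h\equiv-\infty$, and $K$ consists of the efficient slice returned by $\min\{\mathbf 1^Tz(x):x\in\mathbb X\}$.

A *face* of $\phi$ or $g$ is a connected component of the open set on which the function is locally affine. The rest of the plane consists of *edges*, which are the maximal open straight creases without branch points, and their endpoints, the *vertices*. Every vertex has degree at least three, since otherwise continuity would make the function affine near it or give it a single straight crease. No edge is a whole line, since $U$ contains no line. *Vertical* means parallel to the $y_2$-axis.

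### 4.2 Test Subroutine

The input is a closed convex polygon $T\subseteq\mathbb R^2$, possibly unbounded, and an affine function $\ell$ with $\ell\le g$ on $T$. The subroutine solves

$$\min\{t-\ell(y): z(x)\le w(y,t),\ y\in T,\ x\in\mathbb X\}.\tag{6}$$

The optimal value is $\min_T(\phi-\ell)$. It is finite because $g-\phi$ is bounded, and it is attained because (6) splits into finitely many linear programs. The test *passes* if this value is nonnegative.

Otherwise, let $(\bar x,\bar y,\bar t)$ be optimal, and solve

$$\min\{\mathbf 1^Tz(x): z(x)\le z(\bar x),\ x\in\mathbb X\}.\tag{7}$$

This returns an NDP, whose slice $s$ satisfies $\phi_s(\bar y)\le\bar t<\ell(\bar y)\le g(\bar y)$. So $s$ is efficient and new. It is added to $K$, and the test *fails*.

### 4.3 Main Loop

The function $h$ will always be a maximum of finitely many functions, each affine on a closed polygon and $-\infty$ elsewhere. Hence the set $\{y:h(y)<g(y)\}$ is open. While this set is nonempty, the method performs the following iteration.

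1. Choose $y^0$ in a face of $g$ such that $h(y^0)<g(y^0)$ and no vertex of $g$ has first coordinate $y^0_1$. Let $\ell$ be the affine function that equals $g$ on this face.
2. Let the *chord* be the longest open vertical segment through $y^0$ in the face. Each finite endpoint of the chord lies on a nonvertical edge of $g$. Let $y_2=\lambda^-(y_1)$ and $y_2=\lambda^+(y_1)$ be the lines of the lower and upper edges. Put $\lambda^\pm=\pm\infty$ if the chord is unbounded in that direction.
3. Let $I$ be the largest interval containing $y^0_1$ such that $\lambda^-\le\lambda^+$ on $I$ and $\ell\le g$ on
$$T=\{y: y_1\in I,\ \lambda^-(y_1)\le y_2\le\lambda^+(y_1)\}.$$
This interval is closed by continuity, and it has $y_1^0$ in its interior.
4. For each finite endpoint of the chord, choose a small triangle in the closure of the face on the other side of the edge. Its base lies on the edge and has the endpoint in its relative interior.
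5. Test $(T,\ell)$, and test each triangle with the affine function that equals $g$ on it. End the iteration at the first failure. If all tests pass, call the iteration *successful* and replace $h$ by $\max\{h,\ell\}$ on $T$.

Step 3 asks only for $\ell\le g$, so $T$ may extend beyond the face of $g$. This keeps $T$ from being cut short by a vertex that later disappears. The inequalities $h\le\phi\le g$ hold throughout, so $g=\phi$ when the loop ends.

### 4.4 Complexity of Triobjective Method

**Lemma 3.** *The function $\phi$ has at most $3c$ faces.*

*Proof.* Fix a subdivision with $c$ cells. For each cell $\tau$, let $B_\tau=\bar\tau+\mathbb R^3_+$, where $\bar\tau\subseteq\mathcal Y$ is its closure. These sets are closed and convex, and their union is $U$. We use two facts.

- (a) Every interior point $v$ of $U$ is interior to some $B_\tau$. Indeed, $v-\eta\mathbf 1\in B_\tau$ for some $\tau$ and some $\eta>0$.
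- (b) If $v\in\partial U$, $v'\in U$ and $v'\le v$, then $v'\in\partial U$.

For $J\subseteq\{1,2,3\}$, let $O_J$ be the set of nonnegative vectors whose support is exactly $J$. For a cell $\sigma$, let $W(\sigma,J)=\sigma+O_J$. These sets are relatively open and convex, and they cover $U$. Those of dimension three are open and so miss $\partial U$.

We count those of dimension two. No cell contains a segment parallel to a coordinate axis, since no two NDPs are comparable.

- If $\sigma$ is a polygon, only $J=\emptyset$ qualifies.
- If $\sigma$ is a point, the three sets $J$ of size two qualify.
- If $\sigma$ is a segment, the three singletons qualify. A set $J=\{i,j\}$ also qualifies when $\sigma$ is parallel to the corresponding coordinate plane, which happens for at most one such $J$. In that case the direction of $\sigma$ has entries of opposite signs in positions $i$ and $j$. Moving the base point slightly along $\sigma$ then shows that $W(\sigma,\{i\})$ and $W(\sigma,\{j\})$ lie in $W(\sigma,J)$, and we discard them.

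This leaves at most $3c$ sets of dimension two. They cover $\partial U$ except for finitely many sets of lower dimension. So every face, viewed as a subset of $\partial U$, meets one of these sets that lies in the same plane. It remains to show that each such set $W=W(\sigma,J)$ meets at most one face lying in its plane. We may assume that $W$ contains a point $z^0+d^0\in\partial U$, with $z^0\in\sigma$ and $d^0\in O_J$.

If a point $z\in\sigma$ lies in $B_\tau$, then $z\in\bar\tau$ because $z$ is nondominated, and hence $\sigma\subseteq\bar\tau$. Let $\delta(z)$ be the distance from $z$ to the union of those $B_\tau$ with $\sigma\not\subseteq\bar\tau$, or $1$ if there are none. Then $\delta$ is continuous and positive on $\sigma$. The set
$$G=\{z+d: z\in\sigma,\ d\in O_J,\ \|d\|<\delta(z)\}$$
is connected and open in the plane of $W$. Indeed, it is the image of a connected, relatively open set of pairs $(z,d)$ under an affine map onto that plane.

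We claim that $G\subseteq\partial U$. Otherwise, by (a), some $z+d\in G$ is interior to some $B_\tau$. Since $\|d\|<\delta(z)$, we have $\sigma\subseteq B_\tau$. For small $\theta>0$ we have $\theta d\le d^0$. Because $\sigma$ is relatively open, we may also write $z^0=\theta z+(1-\theta)z'$ with $z'\in\sigma$. By convexity,
$$z^0+\theta d=\theta(z+d)+(1-\theta)z'$$
is interior to $B_\tau$. This contradicts (b), since $z^0+\theta d\le z^0+d^0\in\partial U$. The claim follows, and so $G$ lies in a single face.

Now let $\Phi$ be any face that lies in the plane of $W$ and meets $W$. Pick $z+d\in\Phi\cap W$, with $z\in\sigma$ and $d\in O_J$. The set
$$W\cap\bigcup_{0\le\theta<1}(\Phi-\theta d)$$
is open in that plane, and it lies in $\partial U$ by (b). It contains the segment $\{z+td:0<t\le1\}$. So $\phi$ is locally affine along this segment, which therefore lies in $\Phi$. The segment meets $G$, and hence $\Phi$ is the face that contains $G$. ■

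We next use the trapezoidal map of computational geometry (de Berg et al. 2008, Chapter 6). From each vertex of $\phi$, draw vertical *walls* upward and downward until they first meet an edge or a vertex. The edges and walls divide the faces into open *trapezoids*, which may be triangular or unbounded.

**Lemma 4.** *The function $\phi$ has fewer than $15c$ trapezoids.*

*Proof.* Let $\phi$ have $V$ vertices, $E$ edges and $F$ faces. After a vertex at infinity is added, Euler's formula gives $(V+1)-E+F\ge2$. Since $3V\le2E$, we obtain $V\le2F-2$ and $E\le3F-3$.

A trapezoid either is unbounded to the left or has a vertex on its closed left side. If $e$ edges are unbounded to the left, then so are at most $e+1$ trapezoids. A vertex from which $e$ edges leave to the right lies on the left side of at most $e+1$ trapezoids. Each edge is counted at most once. So there are at most $V+E+1\le5F-4$ trapezoids, and Lemma 3 completes the proof. ■

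**Lemma 5.** *The number of successful iterations is at most the number of trapezoids of $\phi$.*

*Proof.* Consider a successful iteration. Since $\phi\le g$ and the tests pass, $\phi=g$ on the triangles and on the part of $T$ where $g=\ell$. These sets contain a neighborhood of the closure of the chord, so $\phi$ and $g$ have the same edges in that neighborhood. Hence the chord is also a maximal vertical segment in a face of $\phi$. Its closure contains no vertex of $\phi$, and its finite endpoints lie on edges of $\phi$ with lines $\lambda^-$ and $\lambda^+$.

It follows that $y^0$ lies on no wall. So it belongs to a trapezoid of $\phi$ of the form
$$D=\{y:\alpha<y_1<\beta,\ \lambda^-(y_1)<y_2<\lambda^+(y_1)\}.$$
On the closure of $D$ we have $\ell=\phi\le g$. By the maximality of $I$, we get $D\subseteq T$. From this iteration on, $h=\phi$ on $D$.

The point $y'$ chosen in a later successful iteration satisfies $h(y')<g(y')=\phi(y')$ when it is chosen, so $y'\notin D$. Thus distinct successful iterations correspond to distinct trapezoids. ■

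**Theorem 2.** *For every bounded triobjective mixed integer linear program, the method finds the exact NDF by solving at most $4k+45c$ single-objective IPs. Each IP adds at most three continuous variables and seven linear constraints to $\mathbb X$.*

*Proof.* Initialization solves one IP. An unsuccessful iteration solves at most four IPs and finds a new efficient slice, so there are at most $k-1$ such iterations. A successful iteration solves at most three IPs, and there are fewer than $15c$ of these by Lemmas 4 and 5. Hence the loop ends, with $g=\phi$, within the stated number of IPs. Every tested polygon is described by at most four inequalities, which gives the size of (6). ■

The argument does not extend to four objectives. There the boundary of $U$ can have quadratic complexity even when $\mathcal N$ is finite (see Klamroth et al. 2015).

## 5 Implementation Issues

Theorems 1 and 2 count IPs only. They do not bound the linear programming and geometric work between IPs, and a larger $q$ may make each IP harder to solve. We report no computational experiments.

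The numbers $\epsilon$ and $\rho$ have polynomial encoding length, but they can be too small for a floating-point solver. The weight $\rho$ can be avoided by solving each lexicographic problem in two stages, which is how Perini et al. (2020) solve them. An infeasible problem needs only the first stage. For $q=1$ the count then becomes $2k+m+1\le3n+1$, against $8n+3$ for the Boxed Line Method.

## 6 Instance Generation and Lower Bounds

We return to $p=2$. A *$q$-query* is a problem of the form

$$\min\{\psi(z(x)): z(x)\in C_1\cup\dots\cup C_q,\ x_I\notin X^-,\ x\in\mathbb X\}.\tag{8}$$

The sets $C_j$ are convex, and $X^-$ is a set of integer vectors returned by earlier queries. The objective $\psi$ takes values in a totally ordered set and has convex strict sublevel sets. The minimum must be attained whenever (8) is feasible. This covers weighted sum, Tchebycheff and lexicographic objectives, any number of linear constraints on $z(x)$, and no-good constraints.

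A *$q$-query algorithm* is given a precision bound $\Delta$ with each instance and otherwise learns about the instance only through $q$-queries. An answer either reports infeasibility or gives an optimal point $z^*$, its integer vector and its entire slice. The algorithm must return $\mathcal N$ however ties are broken. The method of Section 3 is a $q$-query algorithm.

Any finite family of rational polygons, segments and points is the family of slices of a BOMIP. One takes $z(x)=(x_1,x_2)$ and selects a member of the family with binary variables and big-$M$ constraints (Perini et al. 2020, Section 7). We therefore describe instances by their slices. For given parameter values, all the instances below come from a finite family that does not depend on the algorithm. We fix one $\Delta$ that is valid for the whole family.

The *cleared set* of an answered query is $\{z\in C_1\cup\dots\cup C_q:\psi(z)<\psi(z^*)\}$, or the whole union if the query is infeasible. It is a union of $q$ convex sets, and it misses every slice that the query does not exclude. The answer remains valid if we add a slice that misses the cleared set.

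We construct points no two of which can lie in one convex part of a cleared set. The idea is that of the hiding sets of Kaibel and Weltge (2015). For $r\ge0$, let $v^i=(i,(r-i)^2)$ for $i=0,\dots,r$. Split these points into groups of consecutive points, and take the convex hull of each group as a slice. We call this a *chain of length $r$*. Its NLSs are the segments between consecutive points of a group, together with the groups of size one.

**Lemma 6.** *Let $U$ be the union of the slices of a chain of length $r$, plus $\mathbb R^2_+$. There are $r+2$ rational points outside $U$, called witnesses, and finitely many rational points in the interior of $U$, called decoys, such that the segment between any two witnesses contains a decoy.*

*Proof.* The convex set $P=\operatorname{conv}\{v^0,\dots,v^r\}+\mathbb R^2_+$ contains $U$, and every $v^i$ is a nondominated extreme point of $P$. The lines $v^i+\mathbb R\mathbf 1$ divide the plane into $r+2$ open regions. In each region choose a rational point of $\partial U$.

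The segment between two chosen points crosses one of the lines, at a point $v^i+t\mathbf 1\in P$. Here $t\ge0$ because $v^i$ is nondominated, and $t\ne0$ because it is extreme. Choose one crossing for each pair, and a rational $\eta>0$ smaller than all the resulting values of $t$. Translating the chosen points and the crossings by $-\eta\mathbf 1$ gives the witnesses and the decoys. ■

**Lemma 7.** *Suppose that an instance contains a scaled and translated chain, that each decoy occurs more than $Q$ times as a one-point slice, and that no witness lies in $\mathcal Y+\mathbb R^2_+$. If a $q$-query algorithm stops on this instance after at most $Q$ queries, then*

1. *every convex subset of a cleared set contains at most one witness, and*
2. *every witness lies in some cleared set.*

*Proof.* Some copy of each decoy is never returned, and so is never excluded. Hence no cleared set contains a decoy, and part 1 follows from Lemma 6.

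Suppose that a witness lies in no cleared set. Replace a copy of a decoy that was never returned by this witness. All answers remain valid for the new instance, so the algorithm can give the same output. But the witness is an NDP of the new instance and not of the old one, a contradiction. ■

**Lemma 8.** *Divide a square into an $8q\times8q$ grid of equal closed subsquares. Given $q$ convex sets, there is a subsquare that each of the sets either contains or misses.*

*Proof.* Fix one of the sets, $C$. On each diagonal and each antidiagonal of the grid, mark the first and last subsquare that meets $C$. This marks at most $4(16q-1)<64q$ subsquares.

Suppose that an unmarked subsquare meets $C$, and let $v$ be any point in it. Then $C$ has a point in each of the four closed quadrants at $v$. The segment between the two upper points meets the vertical line through $v$ at or above $v$. The segment between the two lower points meets it at or below $v$. So $v\in C$, and $C$ contains the subsquare.

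Over all $q$ sets, fewer than $64q^2$ subsquares are marked. Any unmarked one has the required property. ■

**Theorem 3.**

1. *For every $n\ge1$, there is a BOMIP with $n$ NLSs on which every 1-query algorithm makes at least $2n+1$ queries.*
2. *Let $k\ge1$, $m\ge0$ and $q\ge1$. For every deterministic $q$-query algorithm, there is a BOMIP with $k$ efficient slices and $m$ NLSs of positive length on which valid answers force at least $k+\lceil(m+1)/q\rceil$ queries.*

*Proof of Theorem 3(1).* Take a chain of length $2n-1$ with groups of size two, and add $2n+1$ copies of each decoy. The decoys are dominated, so there are exactly $n$ NLSs. There are $2n+1$ witnesses, and every cleared set is convex. By Lemma 7, $2n$ queries do not suffice. ■

*Proof of Theorem 3(2).* We build the instance while answering the queries. Throughout the first $k-1$ queries we keep a closed square $B$, initially the unit square, with two properties. Every point placed so far is incomparable with every point of $B$, and every cleared set so far misses $B$. All later slices will be placed in $B$, so earlier answers remain valid.

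To answer one of these queries, divide $B$ into nine equal squares. Take the upper left and lower right ones, and put an $8q\times8q$ grid on each. The *candidates* are the points of both grids, together with the points already placed that the query does not exclude. Let $z^*$ minimize $\psi$ over the candidates in $C_1\cup\dots\cup C_q$, if there are any. Name the two squares $B'$ and $B''$ so that $z^*\notin B''$.

Place one new one-point slice: at $z^*$ if $z^*\in B'$, and at any grid point of $B'$ otherwise. Answer with $z^*$, or report infeasibility if $z^*$ does not exist. The cleared set contains no grid point of $B''$, so none of its $q$ convex parts contains a subsquare of $B''$. By Lemma 8, some subsquare of $B''$ misses the cleared set. This subsquare becomes the new $B$, and both properties are preserved.

For the $k$th query, use Lemma 8 to choose a subsquare $B^*$ of $B$ that each of $C_1,\dots,C_q$ either contains or misses. Take a chain of length $m$ with a single group, and scale it into $B^*$ together with its witnesses and decoys. Include $k+m+2$ copies of each decoy. The instance is now complete. It has $k$ efficient slices and $m$ NLSs of positive length. Answer this query and all later ones according to this instance. If the algorithm stops before its $k$th query, place the chain in $B$ instead. No witness is then cleared, which contradicts Lemma 7.

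Suppose that the algorithm stops after $k+j$ queries. We may assume $j\le m+1$, so Lemma 7 applies. The first $k-1$ cleared sets contain no witness. The $k$th meets $B^*$ either not at all or in the convex set $\{z\in B^*:\psi(z)<\psi(z^*)\}$, so it contains at most one witness. Each later cleared set contains at most $q$. All $m+2$ witnesses must be cleared, so $1+qj\ge m+2$. Hence $j\ge\lceil(m+1)/q\rceil$. ■

Theorem 3(1) also shows that Theorem 2 has the right order. Minimizing over $y$ and $t$ turns (6) into the minimization of a convex function of $z(x)$, so the triobjective method uses only 1-queries. Appending a constant third objective to the instances of Theorem 3(1) gives $k=n$ and $c=3n$. These instances require $2n+1>(k+c)/2$ such queries.

In summary, for deterministic algorithms in this query model, the worst-case number of IPs for two objectives is exactly $k+\lceil(m+1)/q\rceil$. For three objectives and $q=1$, it is linear in $k+c$.
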